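# The Value of Choosing the Trusted Pool in Training Set Debugging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the debugging game of Zhang, Zhu, and Loh, a debugger has $n$ training points in dimension $p$ and obtains clean labels for $m<p$ of them. It chooses these points by a minimax integer program and then locates the bugs by $\ell_1$-minimization. We ask how many more bugs the optimal choice tolerates than a random one. For Gaussian designs with $m/n\to\mu\in(0,1)$, the answer is governed by $k=p-m$: the advantage is $o(n)$ if and only if $k\to\infty$. For each fixed $k$ the advantage is linear in $n$, and we find its sharp first-order term in $1/k$. We also show that fresh random points, or a random pool that is kept secret, can outperform the optimal pool.

**Keywords:** Robust Statistics · Training Set Debugging · Nullspace Property · Large Deviations

## 1 Introduction

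Verifying a label is often far more expensive than collecting one. Consider a laboratory that holds $n$ measurements, suspects tampering, and can afford to repeat $m$ of them. It could repeat a random sample, or spend a large computation deciding which measurements to repeat. Building on Zhang et al. [14], Zhang, Zhu, and Loh [13] modeled this situation as a game against a bug generator. They characterized the winning choices and gave a minimax mixed integer linear program (MILP) for finding one. The MILP beat random selection on a data set with seven features, but their theory does not quantify the improvement. We do so for Gaussian designs.

Our *first contribution* is to show that optimization gains only $o(n)$ bugs whenever the *residual dimension* $k=p-m$ grows. The tolerance of a single random subspace has been studied extensively [4, 5, 7]. The debugger, however, takes the best of exponentially many subspaces, and concentration of measure is too weak to control that maximum. We prove a one-sided deviation bound whose exponent is larger by a factor of $k$. Huang and Sellke [11] proved an analogous bound for spherical spin glasses, using many nearly orthogonal near-maximizers; see also Chen et al. [2]. We borrow that idea, together with Chatterjee's method for proving disorder chaos [1]. Their theorems concern Gaussian processes, and our objective is not one.

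Our *second contribution* treats fixed $k$. Here optimization always gains linearly many bugs, and we give upper and lower bounds that agree to first order in $1/k$. The influence of leverage on $\ell_1$-regression was studied by Ellis and Morgenthaler [7], and Giloni et al. [9] and Flores [8] considered reweighted or normalized rows. The debugger cannot rescale rows; it can only pass to a coordinate section of the column space. In coding theory this operation is called shortening, and Chen et al. [3] study its random version. We know of no earlier analysis of the optimal section in this problem.

Our *third contribution* compares the MILP with two strategies that require no optimization: querying fresh random points, and hiding a random pool from the bug generator.

Section 2 sets up the game. Sections 3–5 state the results, and Section 6 lists what remains open. All proofs are in the appendices.

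**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A Gaussian matrix has i.i.d. standard normal entries, and $Z$ is a standard normal variable with density $\varphi$. We write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to the standard Gaussian measure of the same dimension.

## 2 PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, where $\Sigma\succ0$ and $m<p\le n$. The labels are $y=X\beta^*+\gamma^*$, and the nonzero entries of $\gamma^*$ are the bugs. The debugger picks $D\subseteq[n]$ with $|D|=m$, learns $X_D\beta^*$, and solves
$$\min_{\beta,\gamma}\|\gamma\|_1\quad\text{subject to}\quad y=X\beta+\gamma,\qquad X_D\beta=X_D\beta^*.\tag{1}$$

**Definition 1.** The **tolerance** $t(D)$ is the largest $t$ such that (1) uniquely recovers every $\gamma^*$ with at most $t$ bugs. Let $t_{\rm opt}=\max_Dt(D)$, and let $t_{\rm rand}$ be the tolerance of a uniformly random $D$.

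The MILP of [13] searches for a pool with $t(D)\ge t$, so it succeeds exactly when $t\le t_{\rm opt}$.

**Goal:** Determine the size of $t_{\rm opt}-t_{\rm rand}$.

**Subspace Reformulation:** Put $N=n-m$, $k=p-m$, and
$$V_D=\{Xv:X_Dv=0\}.$$
For fixed $D$, this is a uniformly random $k$-dimensional subspace of $\mathbb R^{D^c}\cong\mathbb R^N$. By the nullspace property [13, Section 5], $t(D)\ge t$ if and only if $\|u_K\|_1<\|u_{K^c}\|_1$ for all nonzero $u\in V_D$ and all $|K|\le t$.

For $u\in\mathbb R^N$, define
$$f_\rho(u)=\frac1N\max\Big\{\sum_i(w_i-\tfrac12)|u_i|:\ w\in[0,1]^N,\ \sum_iw_i=\rho N\Big\}.$$
For $u\ne0$, let $b(u)\in(0,\frac12]$ be the zero of $\rho\mapsto f_\rho(u)$. It is the fraction of coordinates needed to carry half of $\|u\|_1$. For a subspace, set $b(V)=\min_{u\in V\setminus\{0\}}b(u)$; for a matrix, $b$ refers to its column space. Then
$$t(D)=\lceil Nb(V_D)\rceil-1.$$
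Dwork et al. [5] showed that when $k=o(N)$, the value of $b$ for a random subspace converges in probability to
$$\rho_*=\mathbb P\big(|Z|>\sqrt{2\log2}\big)\approx0.239.$$

## 3 LARGE RESIDUAL DIMENSION

Our first result needs no assumption on the ratios of $m$, $p$, and $n$.

**Theorem 1 (No linear advantage).** For every $\varepsilon>0$ there is $k_0$ such that, whenever $p-m\ge k_0$,
$$\mathbb P(t_{\rm opt}>t_{\rm rand}+\varepsilon n)\le\varepsilon.$$

It follows from a union bound over pools and the next theorem.

**Theorem 2 (Unusually good subspaces are rare).** For every $\varepsilon\in(0,1)$ there are $c,N_0>0$ with the following property. Let $N\ge N_0$ and $1\le k\le N$, and let $V$ be a uniformly random $k$-dimensional subspace of $\mathbb R^N$. If $\mathbb P(b(V)\le\rho)\ge\varepsilon$, then
$$\mathbb P(b(V)>\rho+\varepsilon)\le e^{-cNk}.$$

**Remark 3.** The proof does not require the typical value of $b(V)$, which matters when $k$ is proportional to $N$. The bound is necessarily one-sided. A single nearly sparse vector makes $b(V)$ small, and this has probability at least $e^{-CN}$.

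## 4 BOUNDED RESIDUAL DIMENSION

Now fix $k$ and let $n\to\infty$ with $m/n\to\mu\in(0,1)$. There are $e^{(B+o(1))N}$ pools, where
$$B=\frac{-\mu\log\mu-(1-\mu)\log(1-\mu)}{1-\mu}.$$
Define $s_\mu\in(0,1)$ and $c_*$ by
$$\tfrac12(s_\mu-1-\log s_\mu)=B,\qquad c_*=\frac14\sqrt{\frac{\log2}{\pi}}\approx0.117.$$
Let $\underline\rho_k$ and $\overline\rho_k$ be the lower and upper limits in probability of $t_{\rm opt}/N$. Recall that $t_{\rm rand}/N\to\rho_*$.

**Theorem 4 (The advantage of the optimal pool).** Fix $\mu\in(0,1)$.

(a) For every $k\ge1$, we have $\underline\rho_k>\rho_*$.

(b) As $k\to\infty$, both $\underline\rho_k$ and $\overline\rho_k$ equal
$$\rho_*+\frac{c_*(1-s_\mu)+o(1)}{k}.$$

The intuition is as follows. Each $V_D$ is distributed as the column space of an $N\times k$ Gaussian matrix. Searching through $e^{BN}$ pools can change the distribution of its rows by relative entropy $B$. The best use of this budget is to make the row lengths more equal. Multiplying their variance by $s$ costs $\frac12(s-1-\log s)$ and gains $c_*(1-s)/k$. Since the pools overlap heavily, the main difficulty is to show that the whole budget is available.

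If $k\not\to\infty$, then $k$ is constant along a subsequence. Theorems 1 and 4(a) therefore give a dichotomy.

**Corollary 5.** If $m/n\to\mu\in(0,1)$, then $t_{\rm opt}-t_{\rm rand}=o_P(n)$ if and only if $p-m\to\infty$.

**Example 6.** If half the labels are verified, then $s_\mu\approx0.024$, and the advantage for large fixed $k$ is about $0.115N/k$. If one percent are verified, it is about $0.047N/k$.

## 5 OTHER STRATEGIES FOR THE SECOND POOL

Throughout this section, $m/n\to\mu\in(0,1)$. Let $t_{\rm fresh}$ be the tolerance when $X_D$ in (1) is replaced by $m$ new independent $\mathcal N(0,\Sigma)$ rows.

**Proposition 7 (Fresh points).** If $k\to\infty$, then $t_{\rm opt}\le(1-\mu)t_{\rm fresh}+o_P(n)$.

Definition 1 allows the bugs to depend on $D$. This is unavoidable for a deterministic debugger whose strategy is known, but a randomized debugger can hide its pool.

**Proposition 8 (A secret pool).** Suppose $k=o(n)$, and fix $\varepsilon>0$. Let $\gamma^*$ be any function of $(X,\beta^*)$ with at most $(1-\varepsilon)n$ bugs. If $D$ is uniform and independent of $(X,\beta^*)$, then (1) uniquely recovers $\gamma^*$ with probability tending to one.

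By comparison, no pool known to the bug generator tolerates more than $(n-m)/2$ bugs.

## 6 CONCLUSION

For Gaussian designs, optimizing the trusted pool gains a constant fraction of bugs only when the clean labels leave boundedly many directions of $\beta^*$ undetermined. Several questions remain. First, we have not found the exact limit of $t_{\rm opt}/N$ at a given $k$. Second, Theorem 4(b) takes $n\to\infty$ before $k\to\infty$; in the joint limit we prove only that the advantage is $o(n)$. Third, our lower bound does not give an efficient way to find a good pool. Finally, we do not treat noisy labels or non-Gaussian designs.

## A Appendix for Section 2

Let $\Lambda(x)=\min\{|x|/2,\ 1-|x|/2\}$.

**Lemma 1.** For $u,u'\in\mathbb R^N$ with $u\neq0$:

(a) $|f_\rho(u)-f_\rho(u')|\le\|u-u'\|_1/(2N)$.

(b) If $\rho\le b(u)$, then $f_\rho(u)\le-(b(u)-\rho)\|u\|_1/(2N)$.

(c) $b(u)=\max_{a\ge0}N^{-1}\sum_i\Lambda(au_i)$.

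*Proof.* Part (a) is immediate. The slope of $f_\rho(u)$ in $\rho$ is the $\lceil\rho N\rceil$-th largest $|u_i|$. For $\rho<b(u)$, the entries no larger than this carry at least half of $\|u\|_1$, which gives (b). Linear programming duality gives
$$f_\rho(u)=\min_{\tau\ge0}\Big\{\rho\tau+\frac1N\sum_i\big((|u_i|-\tau)_+-|u_i|/2\big)\Big\}.$$
The expression in braces is positive at $\tau=0$ and equals $\tau(\rho-N^{-1}\sum_i\Lambda(u_i/\tau))$ otherwise. This proves (c). ∎

For an integrable law $\pi\ne\delta_0$ on $\mathbb R$, or a variable with that law, we accordingly define
$$J_\pi(a)=\int\Lambda(ax)\,d\pi,\qquad b(\pi)=\max_{a\ge0}J_\pi(a).$$
The function $J_\pi$ is concave, and its maximizers are at most $2/\int|x|\,d\pi$. For the standard normal law,
$$J'(a)=\big(1-2e^{-1/(2a^2)}\big)/\sqrt{2\pi}.\tag{2}$$
Its maximizer is therefore $a_*=(2\log2)^{-1/2}$, and $b(Z)=\rho_*$.

From now on, $G$ is an $N\times k$ Gaussian matrix with rows $g_i$. We use the standard bounds $\mathbb E\|G\|\le2\sqrt N$, $\mathbb E\|G\|^2\le5N$, and $\mathbb P(\|G\|>3\sqrt N)\le e^{-N/2}$. The next lemma is also standard (cf. [5]).

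**Lemma 2.** For each $\varepsilon>0$ there are $a,c,\kappa\in(0,1)$ such that, for large $N$:

(a) If $k\le(1-\varepsilon)N$, then $\min_{\|v\|=1}\|Gv\|_1\ge aN$ with probability at least $1-2e^{-N/2}$.

(b) If $k\le\kappa N$, then $\mathbb P(b(G)>\rho_*+\varepsilon)\le e^{-cNk}$ and $\mathbb P(b(G)<\rho_*-\varepsilon)\le e^{-cN}$.

*Proof.* For a fixed unit $v$, the volume of the $\ell_1$-ball gives $\mathbb P(\|Gv\|_1\le4aN)\le(9a)^N$. A union bound over an $a$-net of size $(3/a)^k$ costs at most $(27a^\varepsilon)^N$. Together with $\|G\|\le3\sqrt N$, this proves (a) for small $a$.

For (b), assume $\varepsilon<\rho_*$. For fixed $v$, the variable $f_{\rho_*\pm\varepsilon}(Gv)$ converges to a constant of sign $\pm$. By Lemma 1(a) and Gaussian concentration, any fixed deviation from this constant has probability $e^{-\Omega(N)}$. Applying this to the $k$ independent columns gives the first claim. Applying it to a net of small constant mesh gives the second. ∎

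## B Proofs for Section 3

### B.1 A chaos estimate

Suppose $\rho N$ is an integer and $\lambda\ge1$. For a unit vector $v$ and a set $K\subseteq[N]$ of size $\rho N$, put
$$\mathcal H_G(v,K)=\sum_i(\mathbf 1_{i\in K}-\tfrac12)\sqrt{1+\lambda^2(g_i\cdot v)^2}.$$
The Gibbs measure of $G$ has density proportional to $e^{\mathcal H_G}$ with respect to the uniform probability on pairs $(v,K)$. We write $\langle\cdot\rangle$ for its average.

Let $G,G'$ be Gaussian matrices with entrywise correlation $r$. Draw $v,v'$ independently from their respective Gibbs measures, and set $\Phi_j(r)=\mathbb E(v\cdot v')^{2j}$. The next proof follows the scheme of [1, Theorem 1.4], with evenness in each row supplying the differential inequality.

**Lemma 3.** For $\kappa,r\in(0,1)$ and $\lambda\ge1$, there is $\theta>0$ such that $\Phi_j(r)\le(12j/k)^{j\theta}$ for all $j\ge1$ and $k\ge\kappa N$.

*Proof.* Let $\mathcal T(G)=\langle v^{\otimes2j}\rangle$, so that $\Phi_j(r)=\mathbb E[\mathcal T(G)\cdot\mathcal T(G')]$. The tensor $\mathcal T$ is even in each row. Its Hermite expansion therefore gives
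$$\Phi_j(r)=\sum_{\mathbf d}a_{\mathbf d}\,r^{d_1+\dots+d_N},\qquad a_{\mathbf d}\ge0,\tag{3}$$
where every row degree $d_i$ is even. Let $\nabla_i$ denote differentiation in $g_i$. Since $d_i\le d_i(d_i-1)$ for even $d_i$,
$$\Phi_j'(r)\le r\sum_i\mathbb E\big[\nabla_i^2\mathcal T(G)\cdot\nabla_i^2\mathcal T(G')\big].$$

Differentiating the Gibbs density twice multiplies it by
$$\nabla_i^2\mathcal H-\langle\nabla_i^2\mathcal H\rangle+(\nabla_i\mathcal H-\langle\nabla_i\mathcal H\rangle)^{\otimes2}-\langle(\nabla_i\mathcal H)^{\otimes2}\rangle+\langle\nabla_i\mathcal H\rangle^{\otimes2}.$$
Here $\nabla_i\mathcal H$ is $v$ times a scalar bounded by $\lambda/2$, and $\nabla_i^2\mathcal H$ is $v\otimes v$ times a scalar bounded by $\lambda^2/2$. Using three independent Gibbs samples, we can thus write
$$\nabla_i^2\mathcal T=\Big\langle v_1^{\otimes2j}\otimes\sum_{a,b\le3}c_{ab}\,v_a\otimes v_b\Big\rangle,\qquad\sum_{a,b}\sup|c_{ab}|\le3\lambda^2.$$
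All overlaps $v_a\cdot v'_{a'}$ have the same law, so Hölder's inequality gives
$$\Phi_j'(r)\le9\lambda^4Nr\,\Phi_{j+1}(r).$$

Consequently, $\Psi(x,r)=\mathbb Ee^{x(v\cdot v')^2}$ satisfies $\partial_r\Psi\le9\lambda^4Nr\,\partial_x\Psi$ for $x\ge0$. Hence $\Psi(k/4-\frac92\lambda^4Nr^2,r)$ is nonincreasing in $r$ while its first argument is nonnegative. At $r=0$, the vectors $v,v'$ are independent and uniform, so $\Psi(k/4,0)\le\sqrt2$. At $r_0=\sqrt\kappa/(6\lambda^2)$, we obtain $\Psi(k/8,r_0)\le\sqrt2$, and therefore $\Phi_j(r_0)\le(12j/k)^j$.

Monotonicity handles $r\le r_0$. For $r=r_0^\theta$ with $\theta\in(0,1)$, Hölder's inequality in (3) and $\Phi_j(1)\le1$ give $\Phi_j(r)\le\Phi_j(r_0)^\theta$. ∎

**Lemma 4.** If $\pi$ is a law on the unit sphere and $\Pi$ is an orthogonal projection of rank at most $j$, then
$$\int\|\Pi v\|^{2j}d\pi\le2^j\Big(\iint(v\cdot v')^{2j}d\pi\,d\pi\Big)^{1/2}.$$

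*Proof.* For a standard Gaussian vector $z$, the left side equals $\int v^{\otimes2j}d\pi\cdot\mathbb E(\Pi z)^{\otimes2j}/(2j-1)!!$. The second factor has squared norm
$$\prod_{i=0}^{j-1}\frac{\operatorname{rank}\Pi+2i}{1+2i}\le\prod_{i=0}^{j-1}\frac{j+i}{1+i}\le4^j.$$
Apply the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Theorem 2

Since $\varepsilon$ is arbitrary, we may assume that $\rho N$ is an integer. We may also assume $\rho\le1/2$.

If $k>(1-\varepsilon)N$, then $V$ contains a nonzero vector with at most $N-k+1$ nonzero entries, so $b(V)\le\varepsilon$. If $k\le\kappa N$, Lemma 2(b) with $\varepsilon/2$ gives $\rho\ge\rho_*-\varepsilon/2$ and then the conclusion. Assume henceforth that $\kappa N\le k\le(1-\varepsilon)N$. With $a$ from Lemma 2(a), set
$$\delta=\varepsilon a/25,\qquad\lambda=\delta^{-1}\log(6e/\delta),\qquad r=1-\delta^2/8.$$

**Gibbs samples nearly maximize $f_\rho$.** Let $F=\max_{\|v\|=1}f_\rho(Gv)$. We have $\mathbb P(F\ge0)\ge\varepsilon$ and $\operatorname{Var}F\le1/(4N)$, so $\mathbb EF\ge-\delta$ for large $N$.

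In the inequality $\langle\mathcal H\rangle\ge\log\int e^{\mathcal H}$, restrict the integral to a maximizing $K$ and the $\delta$-cap around a maximizing $v$. This set has measure at least $2^{-N}(\delta/3)^k$. Replacing each square root in $\mathcal H$ by $\lambda|g_i\cdot v|$ changes $\mathcal H$ by at most $N/2$. Lemma 1(a) then gives
$$\mathbb E\langle f_\rho(Gv)\rangle\ge\mathbb EF-\delta-\lambda^{-1}\log(6e/\delta)\ge-3\delta.\tag{4}$$

**Coupling with an unusually good matrix.** Suppose that $\mathbb P(b(G)>\rho+\varepsilon)>e^{-cNk}$, and let $Y$ have the law of $G$ conditioned on this event. Talagrand's inequality [12] states that the squared Wasserstein-2 distance from a law $\nu$ to the standard Gaussian is at most $2\,\mathrm{KL}(\nu)$. It gives a coupling in which $\Delta=G-Y$ satisfies $\mathbb E\|\Delta\|_F^2\le2cNk$. The column space of $G$ is independent of its singular values, so we also have $\mathbb E\|\Delta\|^2\le20N$.

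Let $\Pi$ project onto the right singular vectors of $\Delta$ with singular values above $\delta\sqrt N$. For $j=\lceil\sqrt c\,k\rceil$, Markov's inequality gives $\mathbb P(\operatorname{rank}\Pi>j)\le2\sqrt c/\delta^2$.

**A near-maximizer that avoids $\Pi$.** Let $\widetilde G=rG+\sqrt{1-r^2}\,G''$, with $G''$ an independent Gaussian matrix. Then $\mathbb E\|\widetilde G-G\|\le\delta\sqrt N$. Draw $v$ from the Gibbs measure of $\widetilde G$.

Two conditionally independent copies of $\widetilde G$ have correlation $r^2$. Applying Lemma 4 to the law of $v$ given $(G,Y)$ therefore yields
$$\mathbb E\big[\|\Pi v\|^{2j};\ \operatorname{rank}\Pi\le j\big]\le2^j\Phi_j(r^2)^{1/2}.$$
By Lemma 3, with $\theta$ depending only on $\varepsilon$,
$$\mathbb E\|\Pi v\|^2\le2(12j/k)^{\theta/2}+2\sqrt c/\delta^2\le\delta^2/20$$
for small $c$ and large $N$. Since $\|\Delta v\|\le\delta\sqrt N+\|\Delta\|\|\Pi v\|$, we get $\mathbb E\|\Delta v\|\le2\delta\sqrt N$. Thus $u=\widetilde Gv$ satisfies $\mathbb E\|u-Yv\|_1\le3\delta N$.

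Finally, $b(Yv)>\rho+\varepsilon$, so Lemma 1 gives
$$f_\rho(u)\le-\varepsilon\|u\|_1/(2N)+\|u-Yv\|_1/N.$$
Taking expectations and using (4) and Lemma 2(a), we obtain $-3\delta\le-\varepsilon a/4+3\delta$. This contradicts the choice of $\delta$. ∎

### B.3 Proof of Theorem 1

If $N\le\varepsilon n$, there is nothing to prove. Otherwise, let $\rho$ be the smallest number with $\mathbb P(b(V)\le\rho)\ge\varepsilon/2$. For large $k_0$, Theorem 2 gives
$$\mathbb P\big(\max_Db(V_D)>\rho+\varepsilon/2\big)\le2^ne^{-c\varepsilon nk}\le\varepsilon/2,\qquad\mathbb P(b(V)<\rho)\le\varepsilon/2.\tag{5}$$
Take $V$ to be the subspace of the random pool. Outside these two events, $t_{\rm opt}-t_{\rm rand}\le\varepsilon N/2+1\le\varepsilon n$. ∎

## C Proofs for Section 4

In this appendix, $y$ denotes a random vector in $\mathbb R^k$, and $y^{(1)}$ is its first coordinate.

### C.1 Spherically symmetric laws

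**Lemma 5.** For each $k$, let $y$ be integrable and spherically symmetric. Suppose $\xi_k=\sqrt2(\|y\|-\sqrt k)$ converges in law to $\xi$. Then
$$\limsup_{k\to\infty}k\big(b(y^{(1)})-\rho_*\big)\le c_*(1-\operatorname{Var}\xi).$$
If $\xi_k^2$ is uniformly integrable, the limit exists and equals the right side.

*Proof.* Let $\vartheta$ be a coordinate of a uniform point on the sphere of radius $\sqrt k$. Put $q_k(r)=\mathbb E\Lambda(r\vartheta)$, with maximum $\sigma_k$ at $r_k$. Then $b(y^{(1)})=\max_a\mathbb Eq_k(a\|y\|/\sqrt k)$.

The density $p_k$ of $\vartheta$ converges locally uniformly to $\varphi$, and it is at most $Ce^{-x^2/4}$ for $k\ge6$. Also $q_k''(r)=-2r^{-3}p_k(1/r)$, $r_k\to a_*$, and $2\varphi(1/a_*)/a_*=4c_*$. Therefore
$$F_k(x)=k\big[\sigma_k-q_k\big(r_k(1+x/\sqrt{2k})\big)\big],\qquad x\ge-\sqrt{2k},$$
is convex, lies between $0$ and $Cx^2$, and converges locally uniformly to $c_*x^2$. Substituting $a=r_k(1+z/\sqrt{2k})$ gives
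$$k\big(\sigma_k-b(y^{(1)})\big)=\min_z\mathbb EF_k\big(\xi_k+z+\xi_kz/\sqrt{2k}\big).$$
Along a subsequence where the minimizers diverge, this expression diverges. Along one where they converge, Fatou's lemma bounds its lower limit below by $c_*\operatorname{Var}\xi$. Under uniform integrability, $z=-\mathbb E\xi$ attains this bound.

For a standard Gaussian $y$, we have $\xi\sim\mathcal N(0,1)$ and uniform integrability. Hence $k(\sigma_k-\rho_*)\to c_*$, and the lemma follows by subtraction. ∎

### C.2 The upper bound

For a law $\nu$ on $\mathbb R^k$ and a unit vector $v$, let $\nu_v$ be the law of $y\cdot v$. Let $\bar\nu=\mathbb E_v\nu_v$, where $v$ is uniform. The next lemma shows that departing from spherical symmetry gains nothing at order $1/k$.

**Lemma 6.** Fix $B'$. Uniformly over laws with $\mathrm{KL}(\nu)\le B'$, we have $\mathbb E_vb(\nu_v)\le b(\bar\nu)+o(1/k)$.

*Proof.* If $|\chi(x)|\le|x|$, then $\chi(Z)$ is sub-Gaussian with an absolute constant. The variational formula for entropy then gives
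$$\Big|\int\chi\,d\pi-\mathbb E\chi(Z)\Big|\le C\sqrt{\mathrm{KL}(\pi)}.\tag{6}$$
We have $J_\pi'(a)=\int\chi_a\,d\pi$, where $\chi_a(x)=\frac12|x|\operatorname{sign}(1-a|x|)$. If $\mathrm{KL}(\pi)\le B'$, then $\int|x|\,d\pi$ is bounded below, so every maximizer $a_\pi$ is bounded above. By (2) and (6), $|a_\pi-a_*|\le C_{B'}\sqrt{\mathrm{KL}(\pi)}$.

Superadditivity of entropy, averaged over orthonormal bases, gives
$$\mathrm{KL}(\bar\nu)\le\mathbb E_v\mathrm{KL}(\nu_v)\le\mathrm{KL}(\nu)/k.\tag{7}$$
Thus maximizers $a_v$ for $\nu_v$ and $\bar a$ for $\bar\nu$ satisfy $\mathbb E_v(a_v-\bar a)^2=O(1/k)$. By concavity,
$$b(\nu_v)\le J_{\nu_v}(\bar a)+J'_{\nu_v}(\bar a)(a_v-\bar a).$$
The first term averages to $b(\bar\nu)$, and $\mathbb E_vJ'_{\nu_v}(\bar a)=0$. By Cauchy–Schwarz, it suffices to show that, for $\chi=\chi_{\bar a}$,
$$\operatorname{Var}_v\int\chi(y\cdot v)\,d\nu(y)=o(1/k).\tag{8}$$

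Let $h$ be the density of $\nu$ with respect to the Gaussian measure. Split it as $h_1+h_2$, where $h_1=h\mathbf 1\{h\le\sqrt k\}$. The mass $\epsilon$ of $h_2$ is at most $2(B'+1)/\log k$, and its normalization has entropy at most $(B'+2)/\epsilon$. By (6) and (7), the variance arising from $h_2$ is $O(\epsilon/k)=o(1/k)$.

For $h_1$, take $\phi$ with $\mathbb E_v\phi=0$ and $\mathbb E_v\phi^2=1$. Let $\hat\chi_l$ be the normalized Hermite coefficients of the even function $\chi$. Since $\|h_1\|_{L^2}^2\le\sqrt k$, Cauchy–Schwarz over a standard Gaussian $g$ gives
$$\big(\mathbb E[\phi(v)\chi(g\cdot v)h_1(g)]\big)^2\le\sqrt k\sum_{l\text{ even}}\hat\chi_l^2\,\mathbb E_{v,v'}\big[\phi(v)\phi(v')(v\cdot v')^l\big].$$
The last expectation vanishes for $l=0$. For $l=2$, it equals $\|\mathbb E\phi(v)vv^\top\|_F^2$, which is at most $\sup_{\|A\|_F=1}\operatorname{Var}(v^\top Av)\le2/k^2$. For $l\ge4$, it is at most $\mathbb E(v\cdot v')^4\le3/k^2$. The variance arising from $h_1$ is therefore at most $3k^{-3/2}$, which proves (8). ∎

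*Proof of the upper bound in Theorem 4(b).* Fix $B'>B$, and take
$$\rho>\sup\{\textstyle\inf_vb(\nu_v):\mathrm{KL}(\nu)\le B'\}.$$
Consider the empirical row distributions of matrices with $b\ge\rho$. Any weak limit $\nu$ of finite entropy satisfies $b(\nu_v)\ge\rho$ for all $v$. Indeed, the maximizers stay bounded because $\nu_v\ne\delta_0$, and $\Lambda$ is continuous and bounded above.

Sanov's theorem now gives $\mathbb P(b(G)\ge\rho)\le e^{-(B'-o(1))N}$, and a union bound over pools gives $\overline\rho_k\le\rho$. By Lemma 6,
$$\overline\rho_k\le\sup\{b(\bar\nu):\mathrm{KL}(\nu)\le B'\}+o(1/k).$$

Take any sequence of such laws. Here $\bar\nu$ is a coordinate marginal of the spherical symmetrization of $\nu$, which has the same radius. The law of $\xi_k$ has entropy at most $B'$ relative to its counterpart for a Gaussian vector, and that counterpart converges to $\mathcal N(0,1)$. Hence $\xi_k$ is tight. By joint lower semicontinuity of relative entropy, each limit point $\xi$ has $\mathrm{KL}(\xi)\le B'$.

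Gaussians maximize differential entropy at a given variance, so $s=\operatorname{Var}\xi$ satisfies $\frac12(s-1-\log s)\le B'$. Apply Lemma 5 and let $B'\downarrow B$. ∎

### C.3 The joint law of two pools

Put $d=n-p=N-k$. The column space of $X$ has the law of $\ker H$, where $H$ is a $d\times n$ Gaussian matrix. We may therefore take $V_D=\ker H_S$, where $H_S$ consists of the columns in $S=D^c$.

For two pools, let $I=S\cap S'$ and $i=|I|$. For subspaces of $\mathbb R^S$ and $\mathbb R^{S'}$ with orthonormal bases $U$ and $U'$, define
$$Q=U_I^\top U_I',\qquad\ell(Q)=-\log\det(\mathrm{Id}-QQ^\top)\ge\|Q\|_F^2.$$

**Lemma 7.** If $i\le d$, the density of $(V_D,V_{D'})$ with respect to two independent uniform subspaces is
$$L=c_i\det(\mathrm{Id}-U_I^\top U_I)^{k/2}\det(\mathrm{Id}-U_I'^\top U_I')^{k/2}\,e^{(N+k)\ell(Q)/2}.$$
For fixed $k$ and $\delta>0$, we have $c_i=(1+o(1))(1-i/N)^{-k^2/2}$ uniformly over $i\le(1-\delta)N$.

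*Proof.* Let $W=H_I^\top H_I$ and $J=S\setminus I$. Project $H_J$ onto the orthogonal complement of the columns of $H_I$. The result has a $k$-dimensional kernel; let $O$ be a uniformly random orthonormal basis of it. Then $V_D$ is spanned by $\binom MO$, where $M=-W^{-1}H_I^\top H_JO$. Define $M',O'$ in the same way.

Orthogonal components of a Gaussian matrix are independent. So $O,O'$ are independent uniform frames, and
$$M=W^{-1/2}\Gamma,\qquad M'=W^{-1/2}\Gamma',\tag{9}$$
where $\Gamma,\Gamma'$ are $i\times k$ Gaussian matrices and $W,\Gamma,\Gamma',O,O'$ are independent.

Integrating over the Wishart matrix $W$ gives the matrix $t$ density [10, Chapter 4]
$$(2\pi)^{-ik/2}\,\mathbb E[\det W^{k/2}]\,\det(\mathrm{Id}+M^\top M)^{-(d+k)/2}$$
for $M$. The same formula with $2k$ in place of $k$ holds for $[M,M']$. Take $U=\binom MO(\mathrm{Id}+M^\top M)^{-1/2}$. Then $\mathrm{Id}-U_I^\top U_I=(\mathrm{Id}+M^\top M)^{-1}$, and the Schur complement formula gives
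$$\det(\mathrm{Id}+[M,M']^\top[M,M'])=\det(\mathrm{Id}+M^\top M)\det(\mathrm{Id}+M'^\top M')\,e^{-\ell(Q)}.$$
Dividing the joint density by the marginals yields $L$, which depends only on the two subspaces. The constant is
$$c_i=\frac{\mathbb E\det W^k}{(\mathbb E\det W^{k/2})^2}=\prod_{j=d-i+1}^d\frac{\mathbb E(\chi_j^2)^k}{(\mathbb E(\chi_j^2)^{k/2})^2}.$$
The logarithm of the $j$-th factor is $k^2/(2j)+O_k(j^{-2})$, which gives the asymptotic formula. ∎

**Lemma 8.** For independent uniform subspaces, fixed $k$, and $\eta\in(0,1)$,
$$\mathbb E\big[e^{(1+\eta)N\ell(Q)/2};\ \|U_I\|^2\le1-\eta\big]=O(1)\quad\text{uniformly in }I.$$

*Proof.* Condition on $U$. By polar decomposition, $Q=(U_I^\top U_I)^{1/2}Q_0$, where $Q_0$ is distributed as a $k\times k$ corner of a Haar matrix in $O(N)$. On the stated event, convexity of $-\log(1-x)$ gives $\ell(Q)\le(1-\eta)\ell(Q_0)$.

The density of $Q_0$ is proportional to $e^{-(N-2k-1)\ell/2}$ on the spectral unit ball [6, Chapter 7]. The expectation is thus at most
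$$\int e^{-(\eta^2N-2k-1)\ell/2}\Big/\int e^{-(N-2k-1)\ell/2}.$$
Both integrals have order $N^{-k^2/2}$. ∎

### C.4 The lower bound

**Lemma 9.** Given $\mu$ and $B'\in(0,B)$, there is $\zeta>0$, independent of $k$, with the following property. Let $g$ be standard Gaussian in $\mathbb R^k$, and let
$$y=g+\psi(\|g\|)\,g/\|g\|,\qquad|\psi|\le\zeta\sqrt k.$$
If $\mathrm{KL}(y)<B'$, then $\underline\rho_k\ge b(y^{(1)})$.

*Proof.* We use the second moment method. Let $D,D'$ be independent uniform pools. Choose $\delta>0$, depending only on $\mu$ and $B'$, so small that
$$\mathbb P(i>(1-\delta)N)\le\sum_{l\le\delta N}\binom Nl\binom ml\Big/\binom nm=o(e^{-B'N}).\tag{10}$$
Set $\eta=\delta^3/32$ and $C_0=6B/\eta$. We will take $\zeta$ small in terms of these constants only. The $O(1)$ bounds below may depend on $k$.

**A weighted count.** Let $(G,Y)$ have $N$ i.i.d. pairs of rows distributed as $(g,y)$. Let $h$ be the density of $y$ relative to $g$. For a fixed $\varepsilon>0$, let $\mathcal G$ be the event that:

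1. $b(Y)\ge b(y^{(1)})-\varepsilon$;
2. $\prod_lh(y_l)\le e^{B'N}$;
3. $\|G^\top G/N-\mathrm{Id}\|\le\zeta$ and $\|Y-G\|\le2\zeta\sqrt N$;
4. $\|G_Jv\|^2\ge4\eta N$ for all unit $v$ and all $|J|\ge\delta N$.

Since $k$ is fixed, $\mathbb P(\mathcal G)\to1$. Condition 1 follows from Lemma 1(c) and the uniform law of large numbers. Conditions 2 and 3 follow from the ordinary law. For condition 4, the uniform law for slabs shows that, for every $v$, at most $\delta N/2$ rows have $|g_l\cdot v|\le\delta/2$.

On $\mathcal G$, and for small $\zeta$, orthonormal bases of both $G$ and $Y$ satisfy
$$\|U_I\|^2\le1-\eta\quad\text{whenever }|I|\le(1-\delta)N.\tag{11}$$

Let $w$ be the density of the measure $\mathbb P(\operatorname{col}Y\in\cdot\,,\ \mathcal G)$ with respect to a uniform subspace. By condition 2, $w\le e^{B'N}$. We may take $w=0$ wherever condition 1 or (11) fails. Put
$$\mathcal Z=\binom nm^{-1}\sum_Dw(V_D).$$
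Then $\mathbb E\mathcal Z\to1$. It suffices to show $\mathbb E\mathcal Z^2\to1$, since this implies $\mathbb P(\mathcal Z>0)\to1$.

Index $(G,Y)$ by $S$, and an independent copy $(G',Y')$ by $S'$. Let $Q_G$ and $Q_Y$ be the matrices $Q$ for the pairs $(G,G')$ and $(Y,Y')$, using bases of the form $G(G^\top G)^{-1/2}$. Let $L_Y$ be the value of $L$ at $(Y,Y')$. By (10) and Lemma 7,
$$\mathbb E\mathcal Z^2=\mathbb E[L_Y;\mathcal E]+o(1),\qquad\mathcal E=\mathcal G\cap\mathcal G'\cap\{i\le(1-\delta)N\}.$$

**The typical value.** We have $i/N\to1-\mu$ in probability, and $\operatorname{Cov}y$ is a multiple of the identity. The law of large numbers and the central limit theorem give
$$U_I^\top U_I\to(1-\mu)\mathrm{Id},\qquad\sqrt N\,Q_Y\Rightarrow\sqrt{1-\mu}\,\Gamma_0,$$
where $\Gamma_0$ is a $k\times k$ Gaussian matrix. Hence
$$L_Y\Rightarrow\mu^{k^2/2}\exp\big((1-\mu)\|\Gamma_0\|_F^2/2\big).$$
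This limit has mean one. It remains to justify convergence of the expectations on $\mathcal E$.

**Large overlaps.** Using $w\le e^{BN}$, (11), and Lemma 8,
$$\mathbb E[L_Y;\ \mathcal E,\ \ell(Q_Y)>C_0]\le O(1)\,e^{2BN-(\eta N-k)C_0/2}\to0.$$

**Moderate overlaps.** Let $\Delta=(Y_I^\top Y_I'-G_I^\top G_I')/N$. By condition 3,
$$\|Q_Y-Q_G\|_F\le C\zeta\|Q_G\|_F+2\|\Delta\|_F$$
with $C$ absolute. By (11), both matrices lie in the spectral ball of radius $1-\eta$, on which $\|\nabla\ell(Q)\|_F\le2\|Q\|_F/\eta$. Integrate along the segment between them and apply Young's inequality. For small $\zeta$, on $\mathcal E\cap\{\ell(Q_Y)\le C_0\}$, this gives
$$\ell(Q_Y)\le(1+\eta/8)\ell(Q_G)+C_1\min\{\|\Delta\|_F^2,1\},\tag{12}$$
where $C_1$ depends only on $\eta$ and $C_0$.

The vector $z=y-g$ is spherically symmetric with $\|z\|\le\zeta\sqrt k$. Hence $\mathbb Ee^{x\cdot z}\le e^{\zeta^2\|x\|^2/2}$. Fix $A$ with $\|A\|_F=1$, and let $R$ be any of $z^\top Ag'$, $g^\top Az'$, and $z^\top Az'$. Comparing each factor in turn with a Gaussian gives
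$$\mathbb Ee^{\lambda R}\le\det(\mathrm{Id}-\lambda^2\zeta^2AA^\top)^{-1/2}\le e^{\lambda^2\zeta^2}\qquad(0\le\lambda\le1/(2\zeta)).$$
For $x\le1$, Chernoff's bound with $\lambda=x/(2\zeta)$ shows that a sum of at most $N$ independent copies of $R$ exceeds $Nx$ with probability at most $e^{-Nx^2/(4\zeta)}$. A $\frac12$-net of matrices $A$ then yields
$$\mathbb P(\|\Delta\|_F>x)\le3\cdot5^{k^2}e^{-Nx^2/(144\zeta)}\qquad(0\le x\le1).$$
Thus, for any $C_2$, we have $\mathbb E\exp(C_2N\min\{\|\Delta\|_F^2,1\})=O(1)$ once $\zeta$ is small in terms of $C_2$ alone.

On the event under consideration, $L_Y\le O(1)e^{N\ell(Q_Y)/2}$. Substitute (12) and apply Hölder's inequality with exponent $1+\eta/8$. Since $(1+\eta/8)^3\le1+\eta$, Lemma 8 gives
$$\mathbb E\big[L_Y^{1+\eta/8};\ \mathcal E,\ \ell(Q_Y)\le C_0\big]=O(1).$$
This is the required uniform integrability. ∎

*Proof of Theorem 4(a).* The function $r\mapsto q_k(a_*r/\sqrt k)$ from Lemma 5 is strictly increasing on some interval $(0,r_1)$. Let $\psi$ be a small positive multiple of a nonnegative smooth bump supported inside this interval. The hypotheses of Lemma 9 hold once the multiple is small enough, and
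$$b(y^{(1)})\ge\mathbb Eq_k(a_*\|y\|/\sqrt k)>\mathbb Eq_k(a_*\|g\|/\sqrt k)=\rho_*.\qquad∎$$

*Proof of the lower bound in Theorem 4(b).* Fix $s\in(s_\mu,1)$. Take a smooth, compactly supported $\psi_0$ that equals $(\sqrt s-1)x$ on $[-R,R]$ and satisfies $|\psi_0'|\le1-\sqrt s$. Set
$$\psi(r)=\psi_0\big(\sqrt2(r-\sqrt k)\big)/\sqrt2.$$
The density of $\sqrt2(\|g\|-\sqrt k)$ converges locally uniformly to $\varphi$. Hence $\xi_k\Rightarrow Z+\psi_0(Z)$, with uniformly integrable squares, and a change of variables gives
$$\mathrm{KL}(y)\to\mathbb E\big[Z\psi_0(Z)+\psi_0(Z)^2/2-\log(1+\psi_0'(Z))\big].$$
As $R\to\infty$, this expression tends to $\frac12(s-1-\log s)<B$, and $\operatorname{Var}(Z+\psi_0(Z))\to s$.

Fix a large $R$. Since $\psi$ is bounded independently of $k$, Lemma 9 applies for all large $k$. Apply Lemma 5, then let $R\to\infty$ and $s\downarrow s_\mu$. ∎

## D Proofs for Section 5

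### D.1 Proof of Proposition 7

With fresh points, the relevant subspace $V^+$ is uniform of dimension $k$ in $\mathbb R^n$. Choose $u\in V^+$ with $b(u)=b(V^+)$ and $\|u\|_1=n$. Lemma 2(a) gives $\|u\|=O_P(\sqrt n)$. Let $w$ be the weights attaining $f_{b(u)}(u)=0$.

For an independent uniform $N$-subset $S$, Chebyshev's inequality gives, with errors $O_P(\sqrt n)$,
$$\sum_{l\in S}w_l\approx Nb(V^+),\qquad\sum_{l\in S}(w_l-\tfrac12)|u_l|\approx0,\qquad\|u_S\|_1\approx N.$$
Lemma 1(b) then implies $b(u_S)\le b(V^+)+o_P(1)$.

The projection $V$ of $V^+$ onto the coordinates in $S$ is a uniform $k$-dimensional subspace of $\mathbb R^S$, and it contains $u_S$. Applying (5) to this $V$ gives $t_{\rm opt}/N\le t_{\rm fresh}/n+o_P(1)$. ∎

### D.2 Proof of Proposition 8

Let $P_D$ be the orthogonal projection of $\mathbb R^n$ onto $V_D$, and put $\bar P=\mathbb E[P_D\mid X]$. For an independent pool $D'$,
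$$\|\bar P\|^2=\|\bar P^2\|\le\mathbb E\big[\|P_DP_{D'}\|\mid X\big].$$
By (9), $\|P_DP_{D'}\|=\|Q\|\le\|\Gamma^\top W^{-1}\Gamma'\|$. Since $i/d\to1-\mu$ in probability, we have $\|W^{-1}\|=O_P(1/n)$ and $\|\Gamma\|=O_P(\sqrt n)$. Conditioning on $(W,\Gamma)$ gives $\|Q\|=O_P(\sqrt{k/n})$. Hence $\|\bar P\|\to0$ in probability.

The vector $\sigma=\operatorname{sign}(\gamma^*)$ does not depend on $D$. The average of $\|P_D\sigma\|^2$ over $D$ is therefore at most $n\|\bar P\|$, so $\|P_D\sigma\|=o_P(\sqrt n)$.

Let $T=\operatorname{supp}(\gamma^*)$. With probability tending to one, $|T^c\setminus D|\ge\varepsilon N/2$. Write $V_D$ as the column space of a Gaussian matrix $G$. Slabs in $\mathbb R^k$ have VC dimension $O(k)=o(N)$. So, with probability tending to one, for every unit $v$ at most $\varepsilon N/4$ rows have $|g_l\cdot v|\le\varepsilon/4$. Together with $\|G\|\le3\sqrt N$, this gives
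$$\|u_{T^c}\|_1\ge\varepsilon^2\sqrt N\,\|u\|/48\qquad\text{for all }u\in V_D.$$
Every other feasible point of (1) has $\gamma=\gamma^*+u$ with $0\ne u\in V_D$. For all such points,
$$\|\gamma^*+u\|_1-\|\gamma^*\|_1\ge\sigma\cdot u+\|u_{T^c}\|_1\ge\big(\varepsilon^2\sqrt N/48-\|P_D\sigma\|\big)\|u\|>0$$
with probability tending to one. ∎
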